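# A Short Regret Analysis of Thompson Sampling Against Piecewise Stationary Opponents

Claude

*Autonomous unpublished manuscript*

**Abstract**

DiGiovanni and Tewari [2021] combined Thompson sampling with change detection to play a Markov game against an opponent who uses $\ell$ stationary policies over $T$ steps. They bounded the expected regret of their algorithm, TSMG, by $\mathcal O(\ell+\sqrt{\ell T\log(T\log T)})$. Their proof rests on a regret theorem for Thompson sampling in stationary MDPs, a matrix martingale inequality, and a recursion over switches. We give a direct proof that needs none of these. The hypotheses force every state to be visited regularly, so there is no exploration problem, and one counting bound controls both the detector and the posterior. The proof covers the same algorithm and the whole original range of thresholds. We also show that the prior mass assumption must refer to the likelihood that the algorithm uses.

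## 1 INTRODUCTION

A learner facing an opponent who occasionally changes strategy must estimate the current strategy and discard data about earlier ones. TSMG does the first by posterior sampling and the second by comparing the opponent's action frequencies in consecutive epochs. Theorem 5 of DiGiovanni and Tewari [2021], hereafter DT, bounds its regret.

The hardest part of their proof is imported from Gopalan and Mannor [2015], who must show that Thompson sampling explores enough. In the setting of TSMG this work can be avoided. The condition on the detection threshold can hold only if all stationary probabilities are positive, and the opponent's actions are observed. Every epoch therefore supplies data about every row of the opponent's policy, whichever parameter was sampled.

We use this to bound the regret by the errors of the sampled models, and we bound those errors deterministically on a single event of high probability. Beyond textbook facts, we cite only the Bernstein inequality of Paulin [2015]. As in DT, it serves to count visits to states.

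Two points in the original statement need care. First, the coefficient of $\ell$ in DT's proof is at least twice the minimum epoch length $L$, and we display this dependence. Second, DT write their prior mass assumption for state transitions, whereas TSMG updates on actions, and their proof identifies the two likelihoods. We state the assumption for actions. It follows from the printed version whenever the next state reveals the action. With no link between the two likelihoods, the printed theorem is false (Appendix B).

## 2 RELATED WORK

We know of no proof of this theorem other than DT's. It applies Theorem 2 of Gopalan and Mannor [2015] between resets. It analyzes the detector by adapting Wolfer and Kontorovich [2019], using the inequalities of Tropp [2011] and Paulin [2015]. It then joins the phases by a recursion modeled on Cao et al. [2019]. Later modular analyses treat restarts in bandits [Huang et al., 2025], restless bandits [Li et al., 2026] and episodic MDPs [Gerogiannis et al., 2026]. These also treat the stationary learner as a black box, so they do not remove the hardest step.

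Our tools are known. The triangle inequality across two consecutive tests in Lemma 3 is DT's, and separating visit counts from row errors follows Wolfer and Kontorovich [2019]. Besson et al. [2022] analyze restarts on a global good event. The counting bound is the method of types [Csiszár, 1998]. Bounding a posterior's normalizer by the prior mass near the truth is standard [Ghosal et al., 2000], and Gopalan and Mannor [2015] also express the posterior through an empirical divergence. Lemma 1 is the usual Poisson equation argument [Schweitzer, 1968, Jaksch et al., 2010]. The idea that exploration is unnecessary when every policy identifies the model goes back to Mandl [1974]. Our contribution is to show that these tools suffice for TSMG.

## 3 PROBLEM DESCRIPTION AND ALGORITHM

### 3.1 PRELIMINARIES

The game has $S$ states, $A$ actions per player, and initial state $s_0$. Player 1 knows the transition kernel $\mathcal T(\cdot|s,a^{(1)},a^{(2)})$ and its own reward function, which takes values in $[0,1]$. Write $S_t$ for the state, $A_t$ for *player 2's* action, and $R_t$ for player 1's reward at time $t$.

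A parameter $\theta\in\Theta$ specifies a policy matrix $M_\theta$ for player 2, whose row $M_\theta(s)$ is the action distribution in state $s$. Fix times $0=\nu_0<\dots<\nu_\ell=T$. During *phase* $m$, the interval $[\nu_{m-1},\nu_m)$, player 2 follows $M_m:=M_{\theta_m^*}$.

Let $\mu_\theta(\pi)$ be the long-run average reward, starting from $s_0$, of a stationary deterministic policy $\pi$ against $M_\theta$. Let $\pi^{\rm OPT}(\theta)$ be a fixed maximizer and $\mu^{\rm OPT}(\theta)$ the maximum. The regret is

$$\mathcal R(T):=\sum_{m=1}^{\ell}(\nu_m-\nu_{m-1})\,\mu^{\rm OPT}(\theta^*_m)-\sum_{t=0}^{T-1}R_t .$$

For a time interval $I$, let $N_I(s)$ count the visits to $s$. Let $\hat M_I(s)$ be the empirical distribution of player 2's actions at those visits, or the uniform distribution if there are none. We use the norm $\|M\|:=\max_s\sum_a|M(s,a)|$.

### 3.2 THE TSMG ALGORITHM

TSMG takes a prior $p_\Theta$, a length $L$ and a threshold $b$. Epoch $k$ is the interval $[t_k,t_{k+1})$, where $t_1=0$ and $t_{k+1}=\min\{t\ge t_k+L:S_t=s_0\}$. Write $\hat M_k$ for its empirical matrix. In epoch $k$ the algorithm does the following.

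1. If $k\ge3$ and $\|\hat M_{k-2}-\hat M_{k-1}\|>b$, it resets the posterior to $p_\Theta$.
2. It draws $\hat\theta_k$ from the posterior.
3. It plays $\pi^{\rm OPT}(\hat\theta_k)$, updating the posterior at each step with the likelihood $M_\theta(S_t,A_t)$.

If an update has normalizer zero, we use the prior until the next reset.

## 4 ANALYSIS

### 4.1 NOTATION

Let $e(t)$, $m(t)$ and $\pi_t$ be the epoch, phase and policy of player 1 at time $t$. Define the gap and the model error by

$$\Delta_t:=\mu^{\rm OPT}(\theta^*_{m(t)})-\mu_{\theta^*_{m(t)}}(\pi_t),\qquad D_t:=\|M_{\hat\theta_{e(t)}}-M_{m(t)}\|\le2 .$$

Let $f_k$ be the density, with respect to $p_\Theta$, of the posterior from which $\hat\theta_k$ is drawn. Put $\epsilon:=\min_{m\ge2}\|M_m-M_{m-1}\|$, with $\epsilon=\infty$ if $\ell=1$.

Let $\mathcal C_0$ be the set of values that $\pi^{\rm OPT}(\theta)$ takes with positive prior probability. Almost surely, TSMG uses only these policies. Playing $\pi\in\mathcal C_0$ against $M_m$ gives a Markov chain on the states, which we call the *chain* $(m,\pi)$.

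### 4.2 ASSUMPTIONS

We need only part of DT's Assumptions 1–5. Appendix A gives the correspondence.

**Assumption 1.** *For $1\le m<\ell$, we have $e(\nu_m)-e(\nu_{m-1})\ge2$.*

**Assumption 2.** *Every chain $(m,\pi)$ is irreducible and aperiodic. Its stationary probabilities are at least $p^*>0$, that of $s_0$ is at least $p_0>0$, and its pseudo-spectral gap is at least $\gamma>0$. Also $\pi^{\rm OPT}(\theta_m^*)\in\mathcal C_0$ for each $m$.*

The pseudo-spectral gap of a kernel $P$ with time reversal $P^\dagger$ is $\max_{k\ge1}{\rm gap}((P^\dagger)^kP^k)/k$.

**Assumption 3.** *There are $c>0$ and $d\ge0$ such that $p_\Theta\{\theta:\|M_\theta-M_m\|\le\delta\}\ge c\delta^d$ for all $m$ and all $\delta\in(0,1]$.*

The condition on $b$ is exactly DT's. Define

$$\eta(n):=\frac{\gamma n^2p^*}{8[8(n+1/\gamma)(1-p^*)+10n]},$$

$$\beta(n):=\frac1{2Sn\sqrt{\ell T}}-\frac{e^{-\eta(L)}}{\sqrt{p_0}},\qquad w(n):=\sqrt{\frac{32A}{Lp^*}\log\frac{A+1}{\beta(n)}} .$$

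The condition is

$$2w(\lceil T/L\rceil-1)\le b\le\epsilon/2-w(1).\tag{1}$$

We use it through two consequences. For (1) to be defined, we need $T>L$ and $\beta(\lceil T/L\rceil-1)>0$. Since $\lceil T/L\rceil-1\ge T/(2L)$, this gives

$$e^{-\eta(L)}\le L/(ST^{3/2}).\tag{2}$$

Next, put $\Lambda:=4A\log(2ST)$ and $x:=\sqrt{4\Lambda/(Lp^*)}$. Both logarithms in (1) have arguments greater than $\sqrt{2ST}$, so

$$2x<b<\epsilon/2-x.\tag{3}$$

### 4.3 MAIN RESULTS

We first state the cited inequality [Paulin, 2015, Theorem 3.4]. Let $X_1,\dots,X_n$ be a stationary, irreducible, aperiodic finite Markov chain with pseudo-spectral gap $g$. If $\phi(X_1)$ has mean zero and variance $V$, and $|\phi|\le1$, then for $y>0$,

$$P\Big(\Big|\sum_{i=1}^n\phi(X_i)\Big|\ge y\Big)\le2\exp\Big(-\frac{gy^2}{8(n+1/g)V+20y}\Big).$$

Apply this to a chain $(m,\pi)$ and a state $s$ of stationary probability $p$, with $\phi=\mathbb I[\,\cdot=s]-p$ and $y=np/2$. Conditioning on the initial state costs a factor of at most $1/p^*$. Hence, from any initial state,

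$$P\big(s\text{ is visited fewer than }np^*/2\text{ times in }n\text{ steps}\big)\le2e^{-2\eta(n)}/p^*.\tag{4}$$

Choose $n_0=n_0(\gamma,p^*)$ so that the right side is at most $1/2$. Then, in every chain and from every state, the expected time to reach $s_0$ is at most $H:=2n_0$.

The first lemma reduces regret to model error. Player 1's changes of policy cost nothing, because they all occur at $s_0$.

**Lemma 1.** *We have $\mathbb E\,\mathcal R(T)\le2H\ell+\mathbb E\sum_{t<T}\Delta_t$ and $\Delta_t\le2(1+2H)D_t$.*

*Proof.* Fix a chain $(m,\pi)$. Let $h_{m,\pi}(s)$ be the expected sum of $R_t-\mu_{\theta_m^*}(\pi)$, starting from $s$, over the steps strictly before the chain is first at $s_0$. Then $h_{m,\pi}(s_0)=0$ and $|h_{m,\pi}|\le H$. For every $s$,

$$\mu_{\theta_m^*}(\pi)=\mathbb E_{\theta^*_m,\pi}\big[R_0+h_{m,\pi}(S_1)-h_{m,\pi}(S_0)\,\big|\,S_0=s\big].\tag{5}$$

This is the Poisson equation. It follows from conditioning on the first step if $s\ne s_0$, and from the renewal reward formula if $s=s_0$.

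Put $h_t:=h_{m(t),\pi_t}$. Applying (5) at each step of TSMG gives

$$\mathbb E\,\mathcal R(T)=\mathbb E\sum_{t<T}\Delta_t+\mathbb E\sum_{t<T}\big(h_t(S_{t+1})-h_t(S_t)\big).\tag{6}$$

Within a phase, $h_t(S_{t+1})=h_{t+1}(S_{t+1})$, because either $\pi_{t+1}=\pi_t$ or $S_{t+1}=s_0$. The last sum therefore telescopes to at most $2H$ per phase in absolute value. This proves the first claim.

The quantity inside the expectation in (5) is bounded by $1+2H$ in absolute value. Drawing player 2's action from $M_\theta$ instead of $M_m$ thus changes the expectation by at most $(1+2H)\|M_\theta-M_m\|$. Average along a trajectory of $\pi$ against $M_\theta$. The $h_{m,\pi}$ terms telescope, leaving

$$|\mu_\theta(\pi)-\mu_{\theta_m^*}(\pi)|\le(1+2H)\|M_\theta-M_m\|.$$

Take $m=m(t)$ and $\theta=\hat\theta_{e(t)}$, and apply this to both $\pi_t$ and $\pi^{\rm OPT}(\theta^*_m)$. The second claim follows because $\pi_t$ maximizes $\mu_\theta$. □

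The next lemma contains all the remaining probability. Let $G$ be the event that the following three statements hold.

- **(G1)** For every phase $m$, interval $I$ within it, and state $s$, we have $N_I(s)\,{\rm KL}(\hat M_I(s)\,\|\,M_m(s))\le\Lambda$.
- **(G2)** Every interval of $L$ steps that lies within one epoch and one phase contains at least $Lp^*/2$ visits to each state.
- **(G3)** Every sample satisfies $f_k(\hat\theta_k)\ge T^{-2}$.

Since (G1) covers all intervals, random epoch lengths and reset times need no separate treatment.

**Lemma 2.** *$P(G^c)\le4L/(p^*T)$.*

*Proof.* For (G1), fix $m$, $I$ and $s$. For a distribution $q$ on actions, put

$$Z(q):=\prod_{t\in I:\,S_t=s}\frac{q(A_t)}{M_m(s,A_t)} .$$

Each time step multiplies this product by a factor of conditional mean at most 1, so $\mathbb EZ(q)\le1$. The left side of (G1) equals $\log Z(\hat M_I(s))$. The vector $\hat M_I(s)$ is determined by $A$ counts, so it lies in a fixed set of at most $(T+1)^A$ distributions. By Markov's inequality and a union bound over intervals, states and these distributions, (G1) fails with probability at most $T^2S(T+1)^Ae^{-\Lambda}\le1/T$.

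For (G2), condition on the history and policy at a fixed time $t$. The states follow the chain $(m(t),\pi_t)$ until the epoch or phase ends. By (4), (2) and a union bound over starting times and states, (G2) fails with probability at most $2TSe^{-2\eta(L)}/p^*\le2L/(p^*T)$.

For (G3), each sample fails with conditional probability $\int f_k\,\mathbb I[f_k<T^{-2}]\,dp_\Theta\le T^{-2}$, and there are at most $T$ samples. Adding the three bounds proves the lemma. □

On $G$, the detector discards old data promptly and then stays silent. One switch may cause two resets, which does no harm.

**Lemma 3.** *Suppose $G$ holds, and let $k=e(\nu_{m-1})$. If $j\ge1$ and epoch $k+2+j$ starts in phase $m$, then the data behind its sample consist of at least $j$ complete epochs, all within phase $m$.*

*Proof.* Consider a complete epoch within a single phase. By (G1), (G2) and Pinsker's inequality $\|q-q'\|_1^2\le2\,{\rm KL}(q\|q')$, its empirical matrix is within $x$ of that phase's policy matrix.

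Epochs $k+1,\dots,k+1+j$ lie within phase $m$. Since $2x<b$, no reset occurs at the start of epochs $k+3,\dots,k+2+j$. This settles the case $m=1$.

If $m\ge2$, then epoch $k-1$ lies within phase $m-1$ by Assumption 1. By (3),

$$\|\hat M_{k-1}-\hat M_k\|+\|\hat M_k-\hat M_{k+1}\|\ge\|\hat M_{k-1}-\hat M_{k+1}\|\ge\epsilon-2x>2b.$$

A reset therefore occurs at the start of epoch $k+1$ or $k+2$, and it removes all data from earlier phases. □

The same event controls the posterior. The true parameter and the sample both fit the data well, so their policy matrices are close. Put

$$\delta:=\frac{e^{-\Lambda}}{2T},\qquad B:=S\Lambda+\log\frac{2T^2}{c\delta^d}=\mathcal O(\log T).$$

**Lemma 4.** *Suppose $G$ holds, and the data behind $\hat\theta_k$ consist of at least $j\ge1$ complete epochs, all within phase $m$. Then*

$$\|M_{\hat\theta_k}-M_m\|\le4\sqrt{B/(jLp^*)}.$$

*Proof.* Let $I$ be the interval formed by these epochs, and define

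$$K(\theta):=\sum_sN_I(s)\,{\rm KL}(\hat M_I(s)\,\|\,M_\theta(s))=\sum_{t\in I}\log\frac{\hat M_I(S_t,A_t)}{M_\theta(S_t,A_t)} .$$

Bayes' rule gives $f_k=e^{-K}/\int e^{-K}dp_\Theta$, and (G1) gives $K(\theta_m^*)\le S\Lambda\le B$.

Applied to the one-step interval $\{t\}$, (G1) says that $M_m(S_t,A_t)\ge e^{-\Lambda}$. So if $\|M_\theta-M_m\|\le\delta$, then $M_\theta(S_t,A_t)\ge(1-\frac1{2T})M_m(S_t,A_t)$ for all $t\in I$. Multiplying over $I$ gives $e^{-K(\theta)}\ge\frac12e^{-K(\theta_m^*)}$ for every such $\theta$. By (G3) and Assumption 3,

$$e^{-K(\hat\theta_k)}\ge T^{-2}\int e^{-K}dp_\Theta\ge T^{-2}\cdot\tfrac12e^{-S\Lambda}\cdot c\delta^d=e^{-B}.\tag{7}$$

Thus $K\le B$ at both $\hat\theta_k$ and $\theta_m^*$. By (G2), $N_I(s)\ge jLp^*/2$ for every $s$. Pinsker's inequality now puts both $M_{\hat\theta_k}$ and $M_m$ within $2\sqrt{B/(jLp^*)}$ of $\hat M_I$. □

It remains to add up the errors.

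**Theorem 5.** *Under Assumptions 1–3, TSMG with any threshold satisfying (1) has*

$$\max_{\{\theta^*_m\},\{\nu_m\}}\mathbb E\,\mathcal R(T)=\mathcal O\big(\ell L+\sqrt{\ell T\log T}\big).$$

*The maximum is over all parameters and switch times satisfying these hypotheses. The implied constant depends only on $S,A,p^*,\gamma,c$ and $d$.*

*Proof.* Suppose $G$ holds. After its first $L$ steps, an epoch contains no visit to $s_0$. By (G2), it therefore has fewer than $2L$ steps in any one phase.

Let $n_m:=\nu_m-\nu_{m-1}$. Use $D_t\le2$ in the first three epochs that meet phase $m$, and Lemmas 3 and 4 in the others. This gives

$$\sum_{t=\nu_{m-1}}^{\nu_m-1}D_t\le12L+2L\sum_{1\le j\le n_m/L}4\sqrt{\frac B{jLp^*}}\le12L+16\sqrt{\frac{Bn_m}{p^*}} .$$

By Cauchy–Schwarz, $\sum_m\sqrt{n_m}\le\sqrt{\ell T}$. By Lemma 2, the event $G^c$ contributes at most $2T\,P(G^c)\le8L/p^*$ to $\mathbb E\sum_tD_t$. Lemma 1 then yields

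$$\mathbb E\,\mathcal R(T)\le2H\ell+2(1+2H)\Big(12\ell L+\frac{8L}{p^*}+16\sqrt{\frac{B\ell T}{p^*}}\Big).\qquad\square$$

This is DT's bound. Their $\mathcal O(\ell)$ term absorbs a factor $C_\ell$, an expected length of two epochs, which is at least $2L$.

The factor $L$ can be dropped altogether when $L=\mathcal O(\log T)$, an order large enough to satisfy (1) for fixed problem constants. Indeed, Assumption 1 and $T>L$ give $\ell L\le2T$, so $\ell L\le\sqrt{2\ell TL}$. The regret is then $\mathcal O(\sqrt{\ell T\log T})$.

If the constant may depend on the opponent's policies, the same argument gives a smaller bound under a weaker condition on the prior. The short proof is in Appendix C.

**Corollary 6.** *Replace Assumption 3 by the condition that every neighborhood of each $M_m$ has positive prior mass. Then $\mathbb E\,\mathcal R(T)=\mathcal O(\ell L)$, with a constant depending on the game, the prior and the set $\{M_m\}$.*

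## 5 DISCUSSION

The regret bound for TSMG follows from estimation alone. We did not use DT's bound on log-likelihood ratios, the quantitative part of their Assumption 4, or their Assumption 5(B). Nor did we need each phase to outlast the burn-in time of Gopalan and Mannor's theorem. Our Assumption 1 was used only on $G$, where it holds automatically if every phase has at least $4L$ steps.

We have not optimized the problem-dependent constants, which DT's notation also suppresses. The argument relies on observed actions and on $p^*>0$, as their detector does. It does not reprove the theorem of Gopalan and Mannor for general parametric MDPs, where exploration is needed.

## A RELATION TO THE ORIGINAL ASSUMPTIONS

Our Assumption 1 is part of DT's Assumption 1.

DT define $p^*$, $\gamma$ and $p_0$ (their $p(s_0)$) as infima over the chains run in the epochs. Since $b$ is fixed before play, we take these infima over all chains that can be run. They must be positive for (1) to hold, and positivity of $p^*$ and $\gamma$ makes each chain irreducible and aperiodic. DT's Assumption 4 gives the policy $\pi^{\rm OPT}(\theta_m^*)$ positive posterior probability, hence positive prior probability. Together these facts give our Assumption 2.

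For Assumption 3, let $\kappa_s(\theta)$ be the KL divergence between the laws of one observation under $\theta_m^*$ and under $\theta$, in state $s$ and under a fixed $\pi\in\mathcal C_0$. Let $p_{m,\pi}$ be the stationary distribution of the chain $(m,\pi)$, and let $\bar\tau\ge1$ be its mean return time to $s_0$. DT's Assumption 5(A), with all its weight on $\pi$, says that for integers $k\ge1$,

$$p_\Theta\Big\{\theta:k\bar\tau\sum_sp_{m,\pi}(s)\kappa_s(\theta)\le1\Big\}\ge a_1k^{-a_2}.$$

On this set, every $\kappa_s(\theta)$ is at most $1/(kp^*)$. Given $\delta\in(0,1]$, take $k=\lceil2/(p^*\delta^2)\rceil\le3/(p^*\delta^2)$. By Pinsker's inequality, the two observation laws are within $\delta$ in $\ell_1$ distance at every state, on a set of prior mass at least $a_1(p^*/3)^{a_2}\delta^{2a_2}$.

If the observation is player 2's action, as it is in TSMG, this is Assumption 3.

In DT's printed formula the observation is the next state. Suppose that, for each $s$, the vectors $\mathcal T(\cdot|s,\pi(s),a)$ are linearly independent as $a$ varies. This holds whenever the next state reveals the action. The action law is then a fixed linear function of the next-state law, and Assumption 3 follows with a possibly smaller $c$.

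## B EXAMPLE GAME WHERE PRIOR MASS ON TRANSITIONS IS NOT ENOUGH

Take states $\{0,1\}$ with $s_0=0$, three actions per player, and $\ell=1$. Player 1 earns 1 for playing action 1 in state 1, and earns 0 otherwise. State 1 always leads to state 0. State 0 leads to state 1 with probability

$$\begin{cases}1/2&\text{if }a^{(1)}=1,\\ 1/3&\text{if }a^{(1)}\ne1\text{ and }a^{(2)}\ne3,\\ 1&\text{if }a^{(1)}\ne1\text{ and }a^{(2)}=3.\end{cases}$$

In both states, player 2's action distribution is $(1,0,0)$ under the true parameter $\theta^*$, $(\frac12,\frac12,0)$ under $\theta'$, and $(\frac12,0,\frac12)$ under $\theta''$. The prior is uniform on $\{\theta',\theta''\}$. Player 2 always plays action 1, so TSMG's posterior stays uniform.

The parameter $\theta'$ induces the true MDP, whose optimal average reward is $1/3$. The optimal policy for $\theta''$ avoids action 1 in state 0, and its true average reward is $1/4$.

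All of DT's printed assumptions hold.

- Both chains are irreducible and aperiodic, and the transition log-likelihood ratios are bounded (their Assumptions 2 and 3).
- The true optimal policy always has posterior probability $1/2$ (their Assumption 4).
- The true transition kernel has prior mass $1/2$ (their Assumption 5).
- Gopalan and Mannor's theorem applies to this finite family of MDPs, and every epoch has length $L$ or $L+1$. So their Assumption 1 holds for large $T$.

Condition (1) can be met with $L=\Theta(\log T)$. Yet each epoch has gap $1/12$ with probability $1/2$, so (6) gives

$$\mathbb E\,\mathcal R(T)\ge\frac L{24}\Big\lfloor\frac T{L+1}\Big\rfloor-2H=\Omega(T).$$

## C PROOF OF COROLLARY 6

Fix $\rho>0$. The set of matrices that are entrywise at least $e^{-\rho}M_m$ contains a neighborhood of $M_m$ among policy matrices. Its prior mass is therefore at least some $u>0$, for all $m$.

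Work on $G$, and suppose the interval $I$ in Lemma 4 consists of $i\ge j$ epochs. Each has fewer than $2L$ steps, so $K(\theta)\le S\Lambda+2\rho iL$ on the set above. As in (7), we get $K(\hat\theta_k)\le S\Lambda+2\rho iL+\log(T^2/u)$. Since $N_I(s)\ge iLp^*/2$, Pinsker's inequality gives

$$\|M_{\hat\theta_k}-M_m\|^2\le\frac{16}{p^*}\Big(2\rho+\frac{S\Lambda+\log(T^2/u)}{jL}\Big).$$

By (2), $T>L$ and $\eta(L)\le L$, we have $\log T\le2L$. The last fraction is thus $\mathcal O(1/j)$, uniformly in $T$ and $L$.

There are finitely many policies, so the possible positive values of $\Delta_t$ are bounded below by some $\Delta>0$. Choose $\rho$, and then $j_0$, so that the displayed bound gives $2(1+2H)\|M_{\hat\theta_k}-M_m\|<\Delta$ for all $j\ge j_0$. By Lemmas 1 and 3, on $G$ we have $\Delta_t=0$ outside the first $j_0+2$ epochs that meet each phase. Since $\Delta_t\le1$, Lemmas 1 and 2 give

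$$\mathbb E\,\mathcal R(T)\le2H\ell+2(j_0+2)\ell L+4L/p^*.\qquad\square$$
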